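# How Many Rankings Does It Take to Optimize a Password Policy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A password policy that looks secure on the participants of a user study may be insecure for everyone else. We determine how many participants are needed to avoid this. We work in the ranking model of Blocki, Komanduri, Procaccia and Sheffet, with independently sampled participants who may each be asked several questions.

Our main result is that, in a family of policies closed under union, policies without needless bans generalize from far fewer users than uniform convergence can require. Given $m$ positive rules and an attacker with $k$ guesses, take any inclusion-maximal policy among those that are optimal on the sample. With probability $2/3$ it is within $\epsilon$ of the true optimum once there are $O(k\log(2+m/k)/\epsilon^2)$ participants, each answering at most $m$ questions. This is optimal in the worst case for $m\ge 18k$ and small $\epsilon$. The previous bound, for $k=1$, was $O(m\log m/\epsilon^2)$ participants answering one question each.

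More generally, $m$ can be replaced by the length $h$ of the longest chain of policies. For fixed $k$, the answer is $\Theta(\log h/\epsilon^2)$ for *every* union-closed family with $h\ge15$ whose passwords come in groups of at least $3k$ that no policy separates. For rules and blocklists, our algorithm takes polynomial time when $k$ is constant. When $k$ is part of the input, we show that constant-factor approximation with positive rules is NP-hard, answering a question of Blocki et al.

## 1. Introduction

Suppose that an administrator must choose a password policy, and runs a study first. She asks each participant for a password, rejects it, asks for another, and continues until she knows how the participant would respond to every policy under consideration. She then picks the policy under which the participants' passwords are hardest to guess. Should she expect it to protect anyone else?

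There is reason for doubt. Banning a password moves its users elsewhere, and many small groups of displaced users can end up on the same alternative. The study may contain no member of any of these groups. Moreover, $m$ rules can generate exponentially many policies, so the search has ample opportunity to overfit.

Blocki, Komanduri, Procaccia and Sheffet [2013] introduced a model for optimizing such policies. Their main algorithm finds a nearly optimal policy against one guess, and avoids overfitting by recruiting new users for each of up to $m$ rounds. Each user answers one question. If participants answer more questions, a union bound over the policies still calls for a number of participants linear in $m$. For a blocklist, every individual password is a rule. This leads to our question:

> *Which property of a family of policies determines how many users must be consulted to find a nearly optimal member?*

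For families closed under union, we show that the relevant quantity is the *logarithm of the length of the longest chain*. The algorithm is simple: optimize on the sample, and break ties in favor of allowing more passwords. The tie-breaking is essential. Without it, linearly many users can be needed.

### 1.1 Our Model

**Goal.** We minimize the probability that an attacker who knows the password distribution finds a random user's password in $k$ guesses. For $k=1$, this amounts to maximizing min-entropy.

**User model.** Each user ranks all passwords and takes her favorite allowed one. Rankings are drawn independently from an arbitrary unknown distribution. We count *users*, and may ask each of them several questions. This is stronger access than the single question per user of Blocki et al.

**Policy structure.** A policy is a set of allowed passwords. Our upper bounds concern families closed under union. Two examples are the unions of $m$ given sets, called *positive rules*, and the policies that ban at most $b$ passwords, called *blocklists*. The *height* of a family is the number of strict inclusions in its longest chain. It is less than $m$ in the first example and at most $b$ in the second.

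### 1.2 Our Results

Our main theorem (Theorem 4.1) concerns a sample of $n$ users and a union-closed family of height $h$. Consider any policy that cannot be made more permissive without becoming less secure *on the sample* against some number $j\le k$ of guesses. With probability $1-\delta$, for all such policies and all $j\le k$ at once, the attacker's true success probability exceeds its sample value by at most

$$O\left(\sqrt{\frac{k\log(2+h/k)+\log(1/\delta)}{n}}\right).$$

Any other policy in the family, however it was chosen, can be repaired using the same sample. The repair only lifts bans, does not hurt security on the sample, and yields a policy satisfying this bound. For rules and blocklists, the repair takes polynomial time for every $k$.

Table 1 lists the consequences. None of the upper bounds depends on the number of possible passwords.

**Table 1.** Users needed to come within $\epsilon$ of a benchmark with probability $2/3$. The lower bounds assume $\epsilon\le1/24$ and enough passwords, and hold even when entire rankings are revealed.

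| Benchmark | Sufficient | Necessary |
|---|---|---|
| $m$ positive rules | $O(k\log(2+m/k)/\epsilon^2)$ | $\Omega(k\log(m/k)/\epsilon^2)$ in the worst case, for $m\ge18k$ |
| Blocklists of size at most $b$ | $O(k\log(2+b/k)/\epsilon^2)$ | $\Omega(k\log(b/k)/\epsilon^2)$, for $b\ge16k$ |
| Any union-closed family of height $h\ge15$, fixed $k$ | $O(\log h/\epsilon^2)$ | $\Omega(\log h/\epsilon^2)$, if passwords come in unseparated groups of at least $3k$ |
| All policies with at most $L$ expected rejections per user | $O(k\log(2+L/\epsilon)/\epsilon^2)$ | $\Omega(k\log L/\epsilon^2)$, for $L\ge16$ |
| $m$ negative rules, fixed $k$ | $O(m/\epsilon^2)$, by a union bound | $\Omega(m/\epsilon^2)$ in the worst case |

In the fourth row the output is a blocklist, and no rules need to be supplied. In the other rows the output belongs to the benchmark family. We also approximate min-entropy to within $\epsilon$ bits (Theorem 5.3) and optimize under a usability constraint (Theorem 5.4).

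### 1.3 Related Work

The closest work is that of Blocki et al. [2013]. For positive rules, they give an algorithm for $k=1$ that uses $O(m\log(m/\delta)/\epsilon^2)$ users, and sketch a polynomial bound for constant $k$. We use their model and their method of shortening rankings. Our elimination steps come from their IterativeElimination and GuessAndCheck algorithms. Our contribution is to show that a single small sample can be reused throughout, and to find its optimal size.

Blocki and Liu [2023] derive confidence bounds for guessing probabilities. They compare candidate policies under the assumption that displaced users redistribute in proportion to existing frequencies. Johnson et al. [2020] compare policies under several specified redistribution models. We assume only that each user has a ranking. Banning passwords once they become popular was proposed by Schechter et al. [2010].

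Hsu et al. [2016] ask a similar question about prices computed from a sample of buyers. They use uniform convergence, with bounds linear in the number of goods. General methods for reusing a sample pay roughly the square root of the number of adaptive queries [Bassily et al. 2016].

Our proof counts configurations in an enlarged sample. This idea is familiar from Clarkson and Shor [1989], Gärtner and Welzl [2001], and Campi and Garatti [2008], and is related to stable sample compression [Bousquet et al. 2020]. Those arguments typically obtain their bounds from a small subset of the sample that determines the solution. We instead count solutions by short strings that are decoded using the entire sample. Choosing an extreme consistent solution also recalls the closure algorithm for intersection-closed classes [Helmbold et al. 1990].

## 2. A Model of User Studies

Let $\mathcal P$ be a finite set of passwords. A policy is a nonempty set $A\subseteq\mathcal P$. We write $\Pr[w\mid A]$ for the probability that a random user's favorite password in $A$ is $w$, and define

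$$p(k,A)=\max_{|W|\le k}\ \sum_{w\in W}\Pr[w\mid A].$$

Given a sample of $n$ users, the *count* $c(w,A)$ is the number who choose $w$ under $A$. Let $c_i(A)$ be the $i$th largest count, padded with zeros if necessary, and let $\hat p(k,A)=\frac1n\sum_{i\le k}c_i(A)$.

A user who chooses $w$ keeps it when other passwords are banned. Hence

$$w\in A\subseteq U\quad\Longrightarrow\quad c(w,U)\le c(w,A)\ \text{ and }\ \Pr[w\mid U]\le\Pr[w\mid A].\tag{1}$$

Unless stated otherwise, $\mathcal F$ is a union-closed family of policies, with height $h$ and largest member $A_{\max}$. For $U\in\mathcal F$, let $U\ominus w$ be the union of all members of $\mathcal F$ contained in $U\setminus\{w\}$. This set is either empty or a member of $\mathcal F$. By definition,

$$A\in\mathcal F,\quad A\subseteq U,\quad w\notin A\quad\Longrightarrow\quad A\subseteq U\ominus w.\tag{2}$$

We have three settings in mind.

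- *Positive rules.* Policies are unions of nonempty sets $R_1,\dots,R_m$, to which we have membership access. The number of rules contained in a policy strictly increases along a chain, so $h<m$. The operation $\ominus w$ deactivates the rules containing $w$. At most $m$ questions determine a user's choice under every policy [Blocki et al. 2013, algorithm Reduce]: ask for her choice, deactivate the rules containing it, and repeat.
- *Blocklists.* Policies omit at most $b$ passwords, so $h\le b$. A user's first $b+1$ passwords determine all her choices.
- *Negative rules.* A policy bans a union of rules. This family need not be closed under union.

Throughout, $0<\epsilon\le1$ and $0<\delta\le1/3$. The next example shows that optimality on the sample is not enough.

**Example 2.1.** Take singleton rules on the passwords $w_0,\dots,w_{m-1}$, and $m-1$ equally likely rankings. Ranking $i\ge1$ starts with $w_i,w_0$. Allowing everything gives $p(1,\mathcal P)=1/(m-1)$.

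Now allow only $w_0$ and the first choices of the sampled users. This policy is optimal on the sample, because only users with identical rankings share a password. Yet all unseen rankings choose $w_0$, whose true probability is therefore at least $1-n/(m-1)$.

## 3. Tight Policies: Structural Results

The bad policy in Example 2.1 contains bans for which the sample gives no reason. The following definition excludes such bans. Everything in this section holds for an arbitrary fixed sample.

**Definition 3.1.** A policy $A\in\mathcal F$ is *$k$-tight* for the sample if there is a threshold $t\ge0$ such that:

1. fewer than $k$ passwords have $c(w,A)>t$;
2. for every $V\in\mathcal F$ with $V\supsetneq A$, some $w\in V\setminus A$ has $c(w,V)>t$.

### 3.1 Lifting Needless Bans: An Efficient Algorithm for Every $k$

Algorithm 1 starts from the most permissive policy, and reinstates a ban of $A$ only when the banned password becomes popular.

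> **Algorithm 1: Relax**
>
> **Input:** a sample, a policy $A\in\mathcal F$, and an integer $k$.
>
> 1. Set $t\gets c_k(A)$ and $U\gets A_{\max}$.
> 2. While some $w\in U\setminus A$ has $c(w,U)>t$, set $U\gets U\ominus w$.
> 3. Return $U$.

**Lemma 3.2.** *Relax stops within $h$ iterations. It returns a $k$-tight policy $U\supseteq A$ with $\hat p(j,U)\le\hat p(j,A)$ for all $j\le k$. If $A$ is already $k$-tight, then $U=A$.*

*Proof.* By (2), the current policy always contains $A$. It strictly shrinks in each iteration, so there are at most $h$ iterations.

On termination, every password satisfies
$$c(w,U)\le\max\{c(w,A),t\}.$$
For $w\in A$ this follows from (1), and for other passwords it follows from the stopping condition. Since $t=c_k(A)$, we get $c_i(U)\le c_i(A)$ for $i\le k$, and fewer than $k$ counts under $U$ exceed $t$.

For the second condition of tightness, let $V\in\mathcal F$ strictly contain the output $U$. Initially $V$ is contained in the current policy. Consider the step $U'\to U'\ominus w$ at which this ceases to hold. By (2) we have $w\in V$, and clearly $w\notin U$. By (1), $c(w,V)\ge c(w,U')>t$, as required.

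Finally, suppose that $A$ is $k$-tight with threshold $t'$. The first condition gives $t'\ge c_k(A)=t$. The second then prevents the loop from stopping at any strict superset of $A$. ∎

In particular, suppose that no strict superset of $A$ in $\mathcal F$ is as secure on the sample for all $j\le k$. Then Relax must return $A$, so $A$ is $k$-tight. This applies to every inclusion-maximal minimizer of $\hat p(k,\cdot)$.

### 3.2 Counting Tight Policies

**Lemma 3.3.** *For every sample, of any size, at most $\binom{h+k}{k}$ policies are $k$-tight.*

*Proof.* Let $A$ be $k$-tight with threshold $t$. We encode it as a binary string. Start with $U=A_{\max}$ and $K=\emptyset$. While $U\ne A$, let $w$ maximize $c(w,U)$ over $U\setminus K$, breaking ties by a fixed order, and proceed as follows.

- If $w\in A$, write 1 and add $w$ to $K$.
- If $w\notin A$, write 0 and replace $U$ by $U\ominus w$.

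The inclusions $K\subseteq A\subseteq U$ hold throughout. Whenever $U\neq A$, tightness supplies a password of $U\setminus A\subseteq U\setminus K$ with count above $t$. So the selected password $w$ exists and satisfies $c(w,U)>t$.

If we write 1, then $c(w,A)>t$ by (1). No password is added to $K$ twice, so the string has at most $k-1$ ones. Each zero strictly shrinks $U$, so there are at most $h$ zeros. The process therefore stops, and the string is empty or ends in zero.

Given the sample, we can replay the process from the string alone and recover $A$. A string of this kind with $z$ zeros is specified by the number of ones immediately before each zero. These are $z$ nonnegative integers with sum at most $k-1$. The number of strings is thus at most
$$\sum_{z=0}^h\binom{z+k-1}{k-1}=\binom{h+k}{k}.\qquad∎$$

## 4. Tight Policies: Generalization

Lemma 3.3 does not permit a union bound, because the list of tight policies depends on the sample. Indeed, Example 2.1 gives a sample-dependent list with just one member, and that member overfits.

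We need one more observation: *a tight policy stays tight, with a larger parameter, when we add users whom the attacker would crack.* If a tight policy were much weaker than it appears, such users would be easy to find. Adding them would then produce more tight policies, on average, than Lemma 3.3 allows.

**Theorem 4.1.** *Let $\mathcal F$ be a union-closed family of height $h$. Let $k,n,r$ be positive integers, and put*
$$\Lambda=\ln\left(\frac k\delta\binom{h+2k}{2k}\right).$$
*Draw $n$ independent users from any distribution over rankings. With probability at least $1-\delta$, every $k$-tight policy $A$ and every $j\le k$ satisfy*
$$p(j,A)\le e^{\Lambda/r}\left(\hat p(j,A)+\frac rn\right).\tag{3}$$
*In particular, with probability at least $1-\delta$, all such $A$ and $j$ satisfy*
$$p(j,A)\le\hat p(j,A)+3\sqrt{\Lambda/n}.\tag{4}$$

*Proof.* Fix $j\le k$ and let $M=\binom{h+2k}{2k}$. For each $A\in\mathcal F$, fix a set $W_A$ of at most $j$ passwords attaining $p(j,A)$. These sets depend on the distribution but not on the sample. Call a user *cracked under $A$* if her choice under $A$ lies in $W_A$. A random user is cracked with probability $p(j,A)$.

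Draw $n+r$ independent users, of whom the first $n$ form the actual sample. For $A\in\mathcal F$ and an $r$-element set $G\subseteq\{1,\dots,n+r\}$, call $(A,G)$ a *match* if

- $A$ is $k$-tight for the $n$ users outside $G$, and
- every user in $G$ is cracked under $A$.

We claim that if $(A,G)$ is a match, then $A$ is $2k$-tight for all $n+r$ users, with the same threshold. Adding the users of $G$ changes counts under $A$ only on $W_A$, so fewer than $k+j\le2k$ of those counts exceed the threshold. Adding users decreases no count under any policy, so the second condition of Definition 3.1 is preserved. This proves the claim. By Lemma 3.3, at most $M$ policies occur in matches.

Let $Y_A$ be the number of users, among all $n+r$, who are cracked under $A$. A given policy $A$ occurs in at most $\binom{Y_A}{r}$ matches. Therefore, for every outcome of the draw,
$$\sum_{\text{matches }(A,G)}\binom{Y_A}{r}^{-1}\le M.\tag{5}$$

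We now take expectations. By symmetry, each of the $\binom{n+r}{r}$ sets $G$ contributes equally, so consider $G=\{n+1,\dots,n+r\}$. Condition on the first $n$ users. Let $\mathcal T$ be their set of $k$-tight policies, and let $X_A$ be the number of them who are cracked under $A$. For $A\in\mathcal T$, the pair $(A,G)$ is a match with probability $p(j,A)^r$, and in that case $Y_A=X_A+r$. Hence (5) gives
$$\mathbb E\left[\sum_{A\in\mathcal T}p(j,A)^r\,\frac{\binom{n+r}{r}}{\binom{X_A+r}{r}}\right]\le M.$$

Since $X_A\le n$, the ratio $(n+i)/(X_A+i)$ is nonincreasing in $i$. Also $X_A\le n\hat p(j,A)$. Thus
$$\frac{\binom{n+r}{r}}{\binom{X_A+r}{r}}=\prod_{i=1}^r\frac{n+i}{X_A+i}\ \ge\ \left(\frac{n+r}{X_A+r}\right)^r\ \ge\ \left(\hat p(j,A)+\frac rn\right)^{-r}.$$
It follows that
$$\mathbb E\left[\sum_{A\in\mathcal T}\left(\frac{p(j,A)}{\hat p(j,A)+r/n}\right)^r\right]\le M.$$
By Markov's inequality, with probability at least $1-\delta/k$ the sum, and hence each of its terms, is at most $kM/\delta=e^\Lambda$. Taking $r$th roots and a union bound over $j$ proves (3).

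For (4), use $e^{-x}\ge1-x$ and $p(j,A)\le1$ to deduce from (3) that
$$p(j,A)-\hat p(j,A)\le\frac\Lambda r+\frac rn.$$
With $r=\lceil\sqrt{n\Lambda}\rceil$, the right side is at most $2\sqrt{\Lambda/n}+1/n$. Since $\Lambda\ge\ln3>1$, this is at most $3\sqrt{\Lambda/n}$. ∎

The estimate $\binom ab\le(ea/b)^b$ shows that $\Lambda=O(k\log(2+h/k)+\log(1/\delta))$.

## 5. Sampling Algorithms

### 5.1 Union-Closed Families: Optimization for Any $k$

Theorem 4.1 says that a tight policy is not much worse than it looks. We also need the standard fact that a fixed policy does not look much worse than it is.

**Lemma 5.1.** *For any fixed policy $A$, with probability at least $1-\delta$,*
$$\hat p(k,A)\le p(k,A)+\sqrt{k/n}+\sqrt{\ln(1/\delta)/(2n)}.$$

*Proof.* Put $d_w=c(w,A)/n-\Pr[w\mid A]$ and $D=\max_{|W|\le k}\sum_{w\in W}d_w$. Then $\hat p(k,A)\le p(k,A)+D$. We have $D\le\sqrt k\,\|d\|_2$ and $\mathbb E\|d\|_2^2\le1/n$, so $\mathbb ED\le\sqrt{k/n}$. Changing one user changes $D$ by at most $1/n$. The bounded differences inequality [McDiarmid 1989] therefore gives $\Pr[D>\mathbb ED+x]\le e^{-2nx^2}$. ∎

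> **Algorithm 2: OptimizeAndRelax**
>
> **Input:** a sample and an integer $k$.
>
> 1. Replay every string counted in Lemma 3.3. Discard a string if its replay reaches an empty policy or finds no password of positive count to select.
> 2. Among the resulting policies, let $A$ minimize $\hat p(k,A)$.
> 3. Return $\mathrm{Relax}(A)$.

By Lemma 3.2, some minimizer of $\hat p(k,\cdot)$ over $\mathcal F$ is $k$-tight, so step 1 produces it. The output is therefore a $k$-tight minimizer over all of $\mathcal F$.

For positive rules, the running time is $\binom{m+k}{k}\cdot\mathrm{poly}(n,m,k)$. For blocklists, the same holds with $b$ in place of $m$. Steps 1 and 2 may also be replaced by any approximation algorithm, as the next theorem shows.

**Theorem 5.2.** *Let $\mathcal F$ be union-closed with height $h$, and let $p^*=\min_{A\in\mathcal F}p(k,A)$. There is a universal constant $C$ such that the following holds with probability at least $1-\delta$ whenever*
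$$n\ge C\,\frac{k\log(2+h/k)+\log(1/\delta)}{\epsilon^2}.\tag{6}$$
*For every $\alpha\ge1$ and every $A\in\mathcal F$ that minimizes $\hat p(k,\cdot)$ up to a factor $\alpha$,*
$$p(k,\mathrm{Relax}(A))\le\alpha(p^*+\epsilon).$$
*In particular, the output of Algorithm 2 and every inclusion-maximal minimizer of $\hat p(k,\cdot)$ are within $\epsilon$ of $p^*$.*

*Proof.* Fix an optimal policy $A^*$. Apply Theorem 4.1, and apply Lemma 5.1 to $A^*$, each with failure probability $\delta/2$. For large enough $C$, both errors are at most $\epsilon/2$. By Lemma 3.2,
$$p(k,\mathrm{Relax}(A))\le\hat p(k,A)+\frac\epsilon2\le\alpha\,\hat p(k,A^*)+\frac\epsilon2\le\alpha(p^*+\epsilon).\qquad∎$$

For comparison, Hoeffding's inequality and a union bound over the sets $W_A$ handle any family, closed under union or not, with $O((\log(|\mathcal F|/\delta)+k)/\epsilon^2)$ users. This gives the last upper bound in Table 1.

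Good policies have small $p^*$, which makes relative error more informative than additive error. Inequality (3) gives such a guarantee with nearly linear dependence on $1/p^*$. The proof is in the appendix.

**Theorem 5.3.** *In the setting of Theorem 5.2, let $k=1$. Given*
$$O\left(\frac1{\epsilon^2p^*}\log\frac{h+2}{p^*\delta}\right)$$
*users, Algorithm 2 returns a policy whose min-entropy is within $\epsilon$ bits of optimal, with probability at least $1-\delta$.*

### 5.2 Usability Constraints

A *burden* is a known function assigning a value in $[0,1]$ to each policy and ranking, which does not increase when more passwords are allowed. One example is the indicator that a user needs more than three attempts to find an allowed password.

**Theorem 5.4.** *Let $\mathcal F$ be union-closed with height $h$. Fix a burden and a budget $\beta$ that some member of $\mathcal F$ meets in expectation, and let $A^*$ minimize $p(k,\cdot)$ among those members. Given two independent samples of size (6), one can find a policy $A\in\mathcal F$ that, with probability at least $1-\delta$, has expected burden at most $\beta+\epsilon$ and satisfies $p(k,A)\le p(k,A^*)+\epsilon$.*

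*Proof.* List the policies that are $k$-tight for the first sample, and estimate their expected burdens on the second. Among those whose estimate is at most $\beta+\epsilon/2$, return one minimizing $\hat p(k,\cdot)$ on the first sample.

The list has at most $\binom{h+k}{k}$ members and is independent of the second sample. For large enough $C$, Hoeffding's inequality makes all estimates accurate to within $\epsilon/2$ with probability at least $1-\delta/3$. In that event every eligible policy has expected burden at most $\beta+\epsilon$.

Moreover, $\mathrm{Relax}(A^*)$ is eligible, because it is $k$-tight and contains $A^*$. Hence the output satisfies $\hat p(k,A)\le\hat p(k,A^*)$. We finish by applying Theorem 4.1 and Lemma 5.1, each with error $\epsilon/2$ and failure probability $\delta/3$. ∎

### 5.3 Arbitrary Policies: Competing Without Rules

A user's *rejections* under $A$ are the passwords she ranks above her choice. We now compete with every policy that causes few rejections on average, whether it is defined by negative rules, by a strength meter, or in any other way.

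**Theorem 5.5.** *Let $p_L^*$ be the minimum of $p(k,A)$ over all policies $A\subseteq\mathcal P$ with at most $L$ expected rejections per user. Given*
$$O\left(\frac{k\log(2+L/\epsilon)+\log(1/\delta)}{\epsilon^2}\right)$$
*users, one can find a blocklist policy $U$ with at most $2kL/\epsilon$ bans such that $p(k,U)\le p_L^*+\epsilon$ with probability at least $1-\delta$. For constant $k$, the running time is polynomial in $L$, $1/\epsilon$ and $\log(1/\delta)$.*

*Proof.* We first show that a good short blocklist exists. Let $A$ attain $p_L^*$. Let $t$ be the larger of $\epsilon/(2k)$ and the $k$th largest probability under $A$. Start with $V=\mathcal P$, and repeatedly delete any $w\notin A$ with $\Pr[w\mid V]>t$.

At the end, (1) and the stopping condition give $\Pr[w\mid V]\le\max\{\Pr[w\mid A],t\}$ for every $w$. Each of the $k$ largest probabilities therefore exceeds its counterpart under $A$ by at most $\epsilon/(2k)$. So $p(k,V)\le p_L^*+\epsilon/2$.

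A user who chooses $w\notin A$ under a superset of $A$ has $w$ among her rejections under $A$. Each deleted password thus contributes more than $t$ to the expected number of rejections under $A$. It follows that at most $L/t\le2kL/\epsilon$ passwords are deleted.

Now apply Theorem 5.2, with error $\epsilon/2$, to blocklists of size at most $\lfloor2kL/\epsilon\rfloor$. ∎

The theorem bounds the size of the output, but not its own expected number of rejections. Since $V\supseteq A$, Theorem 5.4 can be used in the last step to control any burden as well.

## 6. Lower Bounds

Both sampling lower bounds hide one biased coin among many fair ones. They rely on the following standard consequence of Fano's inequality, proved in the appendix.

**Lemma 6.1.** *Let $J$ be uniform in $\{1,\dots,s\}$, where $s\ge16$, and let $\epsilon\le1/24$. Given $J$, make $n$ independent observations. With probability $\rho$, an observation consists of $s$ independent bits, all fair except that bit $J$ has mean $1/2-4\epsilon$. Otherwise it is blank. Identifying $J$ with probability at least $1/2$ requires $n\ge\ln s/(256\rho\epsilon^2)$.*

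### 6.1 Singleton Rules: A Matching Bound for Every $k$

**Theorem 6.2.** *Let $s\ge16$, $\epsilon\le1/24$ and $|\mathcal P|\ge k(s+2)$. Consider an algorithm that sees $n$ entire rankings and may output any policy. Suppose that for every distribution, with probability at least $2/3$, it comes within $\epsilon$ of the best blocklist that has at most $ks$ bans and causes at most $s$ rejections per user. Then*
$$n\ge\frac{k\ln s}{256\epsilon^2}.$$

*Proof.* Put $\Delta=4\epsilon\le1/6$, and fix a common order of $\mathcal P$. Users belong to one of $k$ equally likely groups. Group $g$ has its own passwords $w_{g,1},\dots,w_{g,s+2}$ and a hidden index $J_g$. The hidden indices are independent and uniform in $\{1,\dots,s\}$.

A user in group $g$ *lists* each $w_{g,i}$ with $i\le s+1$ independently. She does so with probability $1/2-\Delta$ if $i=J_g$, and with probability $1/2$ otherwise. She always lists $w_{g,s+2}$. Her ranking starts with her listed passwords in order of index, and continues with all other passwords in the common order.

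Consider banning every $w_{g,i}$ with $i<J_g$. This blocklist meets both restrictions in the theorem. Each $w_{g,J_g}$ then has probability $(1/2-\Delta)/k$. Every other password has probability at most $(1/2+\Delta)/(2k)$, which is no larger. So the attacker succeeds with probability $1/2-\Delta$.

Now take any policy $A$. Define the *head* of a group to be its allowed password of least index, if there is one. An attacker can guess every head. If some groups have no head, all their users choose the first allowed password in the common order, and one more guess covers them. This takes at most $k$ guesses in total.

The attack cracks at least half of group $g$, unless its head is $w_{g,J_g}$, in which case it cracks at least a fraction $1/2-\Delta$. If $f$ is the fraction of groups of the latter kind, then
$$p(k,A)\ge\frac12-f\Delta.$$

A successful output must therefore have $f\ge3/4$. Hence $\mathbb Ef\ge1/2$, and for some $g$ the head identifies $J_g$ with probability at least $1/2$. The users in other groups are independent of $J_g$ and can be simulated. Lemma 6.1 with $\rho=1/k$ completes the proof. ∎

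For $m$ singleton positive rules, take $s=\lfloor m/k\rfloor-2$. For blocklists of size at most $b$, take $s=\lfloor b/k\rfloor$. For at most $L$ expected rejections, take $s=\lfloor L\rfloor$. These choices give the corresponding entries of Table 1.

### 6.2 General Families: Height Is Necessary

Call two passwords *twins* if every policy in the family allows both or neither. Rules about length and character classes produce large sets of twins.

**Theorem 6.3.** *Let $\epsilon\le1/24$. Suppose that an algorithm sees $n$ entire rankings and, for every distribution, outputs a member of $\mathcal F$ within $\epsilon$ of $\min_{A\in\mathcal F}p(k,A)$ with probability at least $2/3$.*

*(a) If $\mathcal F$ has height $h\ge15$ and every class of twins has at least $3k$ members, then $n\ge\ln(h+1)/(256\epsilon^2)$.*

*(b) If $\mathcal F$ is generated by $m\ge4$ negative rules, and each of the $2^m$ patterns of membership in the rules is shared by at least $3k$ passwords, then $n\ge m\ln2/(256\epsilon^2)$.*

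*Proof.* In both cases we find disjoint blocks $C_1,\dots,C_s$ of $3k$ twins each, such that every block is the first allowed block of some policy.

For (a), take a chain $A_1\supsetneq\dots\supsetneq A_{h+1}$ and put $A_{h+2}=\emptyset$. Choose $C_i\subseteq A_i\setminus A_{i+1}$. Then $C_i$ is the first block allowed by $A_i$, and $s=h+1$.

For (b), associate with each set $T$ of rules a block of passwords lying in exactly the rules outside $T$. Order the blocks by increasing $|T|$. Activating $T$ allows precisely the blocks of supersets of $T$, and the first of these is the block of $T$. Here $s=2^m$.

Choose $J$ uniformly from $\{1,\dots,s\}$. All users rank the blocks in order, followed by the remaining passwords in a common order. For each block, a user tosses an independent coin. Its probability of heads is $1/2-4\epsilon$ for block $J$, and $1/2$ for the others. On heads, her favorite in the block is uniform among its first $k$ passwords. On tails, it is uniform among the other $2k$. The rest of the block follows in a fixed order.

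A policy that allows no block has $p(k,A)=1$. Under any other policy, everyone chooses from the first allowed block. Since $4\epsilon\le1/6$, the value $p(k,A)$ then equals that block's probability of heads. An $\epsilon$-optimal policy thus identifies $J$, and Lemma 6.1 applies with $\rho=1$. ∎

For fixed $k$, Theorems 5.2 and 6.3(a) determine the number of users up to a constant factor, for each individual union-closed family satisfying the conditions of (a).

### 6.3 Positive Rules: Hardness of Approximation for Large $k$

Blocki et al. ask whether positive rules admit an efficient constant-factor approximation in the ranking model when $k$ is part of the input. The answer is no, so the obstacle for large $k$ is finding a good policy on the sample. The short reduction appears in the appendix.

**Theorem 6.4.** *Given explicit rankings, positive rules and an integer $k$, it is NP-hard to approximate $\min_A\hat p(k,A)$ within any constant factor.*

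## 7. Discussion

**Users and questions.** Our savings are in the number of participants. For positive rules and $k=1$, the total number of questions is $O(m\log(m/\delta)/\epsilon^2)$, as in the algorithm of Blocki et al. For general $k$, it is polynomial in both $m$ and $k$. The analysis assumes that each participant's answers are consistent with one ranking. Fatigue in a long interview could violate this assumption, and we have not tested it experimentally.

**Online and offline attacks.** Our bounds are useful when the sample is larger than the attacker's budget, as is plausible for online guessing. Theorem 6.2 shows that this restriction is unavoidable without further assumptions on preferences.

**Open questions.**

1. For growing $k$, which parameter gives the optimal number of users for each individual union-closed family? Our bounds match for individual families when $k$ is fixed, and in the worst case when $k$ grows.
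2. Does the logarithmic dependence on $m$ survive when a participant's answers are only approximately consistent with a ranking?

## Appendix A. Missing Proofs

**Reminder of Theorem 5.3.** *For a union-closed family and $k=1$, Algorithm 2 loses at most $\epsilon$ bits of min-entropy with probability at least $1-\delta$, given $O\big(\log((h+2)/(p^*\delta))/(\epsilon^2p^*)\big)$ users.*

*Proof.* Put $\gamma=\epsilon/5$ and fix an optimal policy $A^*$. Place each of its passwords in a separate bin, and repeatedly merge two bins whose total probability under $A^*$ is at most $p^*$. At the end, every bin has probability at most $p^*$, and at most one has probability at most $p^*/2$. So there are at most $3/p^*$ bins.

By the Chernoff bound, a given bin receives more than $(1+\gamma)np^*$ users with probability at most $e^{-\gamma^2np^*/3}$. Consequently, if $n\ge3\ln(6/(p^*\delta))/(\gamma^2p^*)$, then $\hat p(1,A^*)\le(1+\gamma)p^*$ with probability at least $1-\delta/2$.

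Apply (3) with failure probability $\delta/2$ and $r=\lceil\Lambda/\gamma\rceil$, and require also that $n\ge r/(\gamma p^*)$. Both requirements on $n$ are within the stated bound. The output $A$ is 1-tight and minimizes $\hat p(1,\cdot)$, so
$$p(1,A)\le e^\gamma(1+2\gamma)p^*\le e^{3\gamma}p^*\le2^\epsilon p^*.\qquad∎$$

**Reminder of Lemma 6.1.** *Identifying the biased bit among $s\ge16$ bits with probability at least $1/2$ requires $n\ge\ln s/(256\rho\epsilon^2)$.*

*Proof.* Let $I$ be the mutual information between $J$ and the observations. Fano's inequality gives
$$I\ge\tfrac12\ln s-\ln2\ge\tfrac14\ln s.$$
On the other hand, $I$ is at most the average Kullback–Leibler divergence of the observations given $J$ from any fixed distribution. Take the distribution in which all bits are fair. A bit of mean $1/2-\Delta$ has divergence at most $4\Delta^2$ from a fair bit. With $\Delta=4\epsilon$, this gives $I\le64n\rho\epsilon^2$. Combining the two inequalities proves the lemma. ∎

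**Reminder of Theorem 6.4.** *With positive rules and $k$ in the input, approximating $\min_A\hat p(k,A)$ within any constant factor is NP-hard.*

*Proof.* The size of a minimum set cover is NP-hard to approximate within any constant factor (see Dinur and Steurer [2014]). Take an instance with sets $S_1,\dots,S_q$ and minimum cover size $a\ge1$. Put $k=q$, and create disjoint rules $R_0,R_1,\dots,R_q$ as follows.

- For each set $S_i$, create a password $x_i\in R_i$ and $q$ users. Each of them lists $x_i$, followed by a password of her own in $R_0$.
- For each element $e$, create $q^2$ users. Each of them lists a password of her own in every $R_i$ with $e\in S_i$.

Every ranking starts with the user's listed passwords and continues with all other passwords in a common order.

Activate $R_0$ and the rules of a minimum cover. Then $a$ passwords have count $q$, and every other password has count at most one. So $k$ guesses crack at most $aq+q\le2aq$ users.

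Conversely, consider any policy. If its active rules contain a cover, guessing the allowed passwords $x_i$ cracks at least $aq$ users. Otherwise, all $q^2\ge aq$ users of some uncovered element choose the first allowed password in the common order.

The optimal number of cracked users therefore lies between $aq$ and $2aq$. A constant-factor approximation to it would give a constant-factor approximation to $a$. ∎
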